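\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\newcommand{\fix}{\operatorname{fix}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\diag}{\operatorname{blkdiag}}

\begin{document}
\title{Last-Iterate Rates for Asynchronous Generalized Nash Equilibrium Seeking in Strongly Monotone Games with Bounded Delays and No Constraint Qualification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies games with a strongly monotone Lipschitz pseudogradient, closed convex local sets and feasible coupled affine inequalities. For such games, Li et al.\ proposed a distributed primal-dual algorithm with constant step-sizes. When a Lagrange multiplier exists, they proved an $o(1/k)$ squared residual for its synchronous form, and convergence without a rate for its asynchronous form. We strengthen both results for the same algorithms, under bounded delays and random activations that are independent of the delayed data. First, the decisions converge to the variational equilibrium almost surely and in mean square even if no multiplier exists, with last-iterate rates given by an explicit function of the game. Second, if a multiplier exists, the asynchronous last iterate has mean squared residual $o(1/k^2)$, and its squared decision error is $o(1/k)$ in mean and almost surely. The corresponding nonasymptotic bounds are sharp for this algorithm up to constants. Finally, a converse theorem identifies, for each $\beta\in(0,1)$, exactly those games on which the mean squared residual is $O(k^{-1-\beta})$.
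\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{hen} selfish players share limited resources, as in Cournot markets or demand response, both the cost and the feasible set of each player depend on the others. The natural solution concept is then the generalized Nash equilibrium (GNE) \cite{FK}. Most distributed methods compute the variational GNE by letting the players agree on a price for the resources. In a large network they must do so at their own pace and with outdated data. This paper asks how fast the current decisions of such a method approach the equilibrium, and what happens when no equilibrium price exists.

\subsection{Literature Review}

Operator splitting was applied to distributed GNE seeking in \cite{YP19}. Asynchronous methods built on the ARock framework \cite{ARock} followed in \cite{YP20,Cen}. Li et al.\ \cite{Li} introduced the edge-based algorithms DPDP\_GNE and ASY\_DPDP\_GNE, in which each player owns all the variables that it updates. They showed that the underlying operator is averaged, and deduced an $o(1/k)$ squared residual for the first algorithm and almost sure convergence for the second. Both proofs start from a fixed point of the operator. A fixed point exists only if the game has a multiplier, which compactness and feasibility do not guarantee (see Section~\ref{sec:ex}).

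Averagedness alone cannot give a better exponent, although the rate $o(1/k^2)$ is known for proximal and forward-backward methods in convex minimization \cite{BL,DY}. Last-iterate bounds for general stochastic nonexpansive iterations with a fixed point were obtained in \cite{CCP,TCS}. Faster rates have required extra regularity or a different method. A closely related randomized primal-dual scheme for optimization converges linearly under metric subregularity, without delays \cite{LFP}. For strongly monotone games, \cite{TLB} gives a synchronous distributed method with squared decision error $O(1/k)$. It allows nonlinear constraints and partial-decision information, but it assumes an error bound such as the one implied by Slater's condition. Momentum yields an $o(1/k^2)$ squared residual for synchronous networked inclusions \cite{NNT} and for asynchronous cocoercive equations \cite{NT}. The result of \cite{NT} is the strongest that we know to be applicable to the operator of \cite{Li} under delays. It uses time-varying parameters, auxiliary sequences and cached blocks, and it too assumes a fixed point.

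\subsection{Contribution Statements}

We leave the algorithms of \cite{Li} unchanged. We assume a strongly monotone Lipschitz pseudogradient, feasible affine coupling, a connected graph, bounded delays and activations independent of the delayed data. Our parameter ranges contain those of \cite{Li}, and the local sets may be unbounded. There are three contributions.

(1) \emph{No constraint qualification is needed.} We attach to each game a function $\Psi(s)$, which always tends to zero and measures how well a multiplier can be approximated. The asynchronous last iterate has mean squared residual $O(\Psi(k)/k)$. Its squared decision error is $O(\Psi(k))$, both in mean and almost surely (Theorem~\ref{th:main}). This covers games to which the results of \cite{Li,YP20,Cen,TLB,NT} do not apply.

(2) \emph{Accelerated orders hold without acceleration.} If a multiplier exists, these rates become $o(1/k^2)$ and $o(1/k)$ (Theorem~\ref{th:mult}). The residual exponent of the asynchronous algorithm is thus twice the one proved in \cite{Li} for the synchronous algorithm. Delays and activation probabilities enter the nonasymptotic bounds only through the relaxation factor.

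(3) \emph{The residual exponent is exact game by game.} For $\beta\in(0,1)$, the mean squared residual is $O(k^{-1-\beta})$ if and only if $\Psi(s)=O(s^{-\beta})$ (Theorem~\ref{th:conv}). Every such exponent occurs.

\subsection{Organization}

Section~\ref{sec:game} describes the game and its approximate multipliers, and Section~\ref{sec:alg} recalls the algorithms. The results are in Section~\ref{sec:res}. Section~\ref{sec:ex} tests their sharpness and Section~\ref{sec:end} concludes. Longer proofs are in the Appendix.

\subsection{Notations}

The Euclidean norm is $|\cdot|$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are reserved for the weighted inner product and norm of Section~\ref{sec:alg}. Inequalities, minima and positive parts $(\cdot)_+$ of vectors are componentwise. For a closed convex set $\mathcal S$, $\mathcal P_{\mathcal S}$ is the projection and $N_{\mathcal S}$ the normal cone. Stacked vectors and block diagonal matrices are written with $\col$ and $\diag$, and $\fix T$ is the fixed-point set of $T$. For a random variable or state vector $X$, $\|X\|_{L^2}$ is the root mean square of its norm.

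\section{Game Formulation and Development}\label{sec:game}

Each player $i\in\mathcal V=\{1,\dots,m\}$ chooses $x_i\in\Omega_i\subseteq\R^{n_i}$ to minimize $f_i(x_i,x_{-i})$, subject to
\[
g(x):=\sum_{i=1}^m(A_ix_i-b_i)\le0,\qquad A_i\in\R^{q\times n_i},\quad b_i\in\R^q .
\]
Put $\Omega=\prod_i\Omega_i$, $\mathcal X=\{x\in\Omega: g(x)\le 0\}$, $A=\diag\{A_i\}$ and $b=\col\{b_i\}$.

\begin{assumption}\label{as:1}
Each $\Omega_i$ is closed and convex, $\mathcal X$ is nonempty, and each $f_i$ is convex and differentiable in $x_i$.
\end{assumption}

\subsection{Variational Inequality Formulation}

\begin{assumption}\label{as:2}
The pseudogradient $F(x)=\col\{\nabla_{x_i}f_i(x)\}$ is $\mu$-strongly monotone and $L_F$-Lipschitz on $\R^{n_1+\dots+n_m}$, with $\mu>0$.
\end{assumption}

There is then a unique $x^*\in\mathcal X$ with $F(x^*)^\top(x-x^*)\ge0$ for all $x\in\mathcal X$. It is a GNE, called the variational GNE \cite{FK}. A vector $v\in\R^q_+$ is a \emph{multiplier} if
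\begin{equation}\label{kkt}
0\in F(x^*)+A^\top(\one\otimes v)+N_\Omega(x^*),\qquad v^\top g(x^*)=0 .
\end{equation}

\subsection{Approximate Equilibrium Condition}

Since \eqref{kkt} may have no solution, we measure its failure. For $v\in\R_+^q$ let
\[
\ell_v(x)=F(x^*)^\top(x^*-x)-v^\top g(x),\qquad
\Delta(v)=\max_{x\in\Omega}\Big\{\ell_v(x)-\frac\mu2|x-x^*|^2\Big\}.
\]

\begin{lemma}\label{le:gap}
Let Assumptions \ref{as:1} and \ref{as:2} hold. Then $\Delta\ge0$ and $\inf_{v\ge0}\Delta(v)=0$, and $\Delta(v)=0$ if and only if $v$ is a multiplier. Moreover,
\begin{equation}\label{scale}
\ell_v(x)\le\frac{\Delta(v)}\theta+\frac{\theta\mu}2|x-x^*|^2\qquad(x\in\Omega,\ 0<\theta\le1).
\end{equation}
\end{lemma}
\begin{proof} See Appendix~\ref{ap:gap}. \end{proof}

\begin{assumption}\label{as:3}
The communication graph $(\mathcal V,\mathcal E)$ is undirected and connected.
\end{assumption}

Player $i$ keeps a price $u_i\in\R^q$ and, for each neighbor $j\in\mathcal N_i$, a variable $w_{(i,j),i}\in\R^q$. The state is $U=\col\{x,u,w\}$, and $x(U)$ denotes its first component. Let $E_{ij}=I$ for $i<j$ and $E_{ij}=-I$ for $i>j$. Define $\Pi$ by $(\Pi u)_{(i,j),i}=E_{ij}u_i$. Let $P$ be the orthogonal projector that replaces the two variables of each edge by their mean.

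By connectivity, $\ker(P\Pi)$ consists of the vectors $\one\otimes v$. Hence $\ran(\Pi^\top P)$ consists of the vectors whose $m$ blocks sum to zero. We may therefore fix $w^*\in\ran P$ with
\begin{equation}\label{wstar}
(\Pi^\top w^*)_i=A_ix_i^*-b_i-g(x^*)/m\qquad(i\in\mathcal V).
\end{equation}
The states $U(v)=\col\{x^*,\one\otimes v,w^*\}$, $v\geq0$, will serve as substitutes for a fixed point.

\section{Distributed Algorithms for Seeking GNE}\label{sec:alg}

\subsection{Synchronous Algorithm}

Take positive step-sizes $\tau_i,\sigma_i,\kappa_{(i,j)}$ and put $\Gamma=\diag\{\tau_iI\}$, $\Sigma=\diag\{\sigma_iI\}$ and $W=\diag\{\kappa_{(i,j)}I_{2q}\}$. Note that $WP=PW$. Algorithm DPDP\_GNE of \cite{Li} is $U_{k+1}=TU_k$, where
\begin{equation}\label{T}
\begin{aligned}
\bar w&=P(w+W\Pi u),\\
\bar u&=\mathcal P_{\R_+^{mq}}\big(u+\Sigma(Ax-b-\Pi^\top\bar w)\big),\\
\bar x&=\mathcal P_\Omega\big(x-\Gamma(F(x)+A^\top\bar u)\big),\\
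TU&=\col\{\bar x,\ \bar u+\Sigma A(\bar x-x),\ \bar w+W\Pi(\bar u-u)\}.
\end{aligned}
\end{equation}

\begin{assumption}\label{as:4}
For every $i$, with $\bar a_i$ an upper bound on the spectral norm of $A_i$,
\[
\sigma_i\sum_{j\in\mathcal N_i}\kappa_{(i,j)}<1,\qquad \frac1{\tau_i}>\frac{L_F^2}{2\mu}+\sigma_i\bar a_i^2 .
\]
\end{assumption}

States carry the inner product $\langle U,U'\rangle=U^\top T_SU'$, where $T_S=\diag\{\Gamma^{-1},\Sigma^{-1},W^{-1}\}$. We write
\[
\bar U=\col\{\bar x,\bar u,\bar w\},\qquad R=\mathrm{Id}-T,\qquad r(U)=\|RU\|,\qquad T_\lambda=\mathrm{Id}-\lambda R\quad(0<\lambda\le1),
\]
and call $r(U)$ the \emph{residual}.

Throughout, $C$ and $c$ denote positive constants that depend only on $\mu$, $L_F$, the graph, the step-sizes $\tau_i,\sigma_i,\kappa_{(i,j)}$ and the bounds $\bar a_i$. They do not depend on $\lambda$, $\Omega$, $b$, the initial state, the delays or the activation probabilities. Constants denoted by $K$ may depend on all the data, but not on the iteration index. Both kinds may change from line to line.

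The next lemma shows that the residual controls infeasibility, price disagreement and complementarity.

\begin{lemma}\label{le:res}
Let Assumptions \ref{as:1}--\ref{as:4} hold. Then $RU=B(U-\bar U)$, where
\[
Bz=\col\{z_x,\ z_u+\Sigma Az_x,\ z_w+W\Pi z_u\}.
\]
There is a vector $\nu=\col\{\nu_x,\nu_u,\nu_w\}$ normal to $\mathcal K=\Omega\times\R_+^{mq}\times\ran P$ at $\bar U$ such that
\begin{equation}\label{rows}
T_SRU=\col\{F(x),b,0\}+T_M\bar U+\nu,\qquad T_MU:=\col\{A^\top u,\ \Pi^\top w-Ax,\ -\Pi u\}.
\end{equation}
With $\underline u=\min_i\bar u_i$, we have
\begin{equation}\label{meaning}
\|U-\bar U\|+|\bar u-\one\otimes\underline u|+|g(\bar x)_+|\le Cr(U),\qquad |\underline u^\top g(\bar x)|\le C|\underline u|\,r(U).
\end{equation}
\end{lemma}
\begin{proof} See Appendix~\ref{ap:res}. \end{proof}

\subsection{Asynchronous Algorithm}

Let $R_iU$ be obtained from $RU$ by setting to zero all coordinates not owned by player $i$. At time $k$ a random set $\mathcal A_k$ of players is active and uses a delayed state $\hat U_k$:
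\begin{equation}\label{asy}
U_{k+1}=U_k-\sum_{i\in\mathcal A_k}\frac{\lambda}{p_i}R_i\hat U_k .
\end{equation}
The initial state $U_0$ is deterministic, $U_k=U_0$ for $k<0$, and $x_k=x(U_k)$.

\begin{assumption}\label{as:5}
There are a filtration $(\F_k)$ and an integer $\varepsilon\ge0$ such that the following hold.

(i) $U_k$ and $\hat U_k$ are $\F_k$-measurable. Each coordinate of $\hat U_k$ equals the same coordinate of one of $U_k,\dots,U_{k-\varepsilon}$.

(ii) $\mathcal A_k$ is $\F_{k+1}$-measurable, and $\mathrm{Prob}(i\in\mathcal A_k\mid\F_k)=p_i>0$ for constants $p_i$.

(iii) With $p=\min_ip_i$, we have $0<\lambda\le(1/p+2\varepsilon/\sqrt p)^{-1}$.
\end{assumption}

\begin{remark}
With one active player per step, \eqref{asy} is ASY\_DPDP\_GNE with $\eta=m\lambda$. With all players active and $\varepsilon=0$, it is the iteration of $T_\lambda$, which for $\lambda=1$ is DPDP\_GNE. Assumption~\ref{as:4} follows from \cite[Assumption 5]{Li}. The condition in \cite[Theorem 2]{Li} is the strict form of (iii) with $p$ divided by the condition number of $T_S$, so it implies (iii).

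Two hypotheses are stated here in the form in which the proofs of \cite{Li} use them. Assumption~\ref{as:2} is imposed on the whole space, because the iterates leave $\mathcal X$. The activation probabilities in (ii) are conditional on the delayed data.
\end{remark}

\section{Convergence Results}\label{sec:res}

\begin{definition}
For a state $U$ and $s>0$, let
\[
\Psi_U(s)=\inf_{v\ge0}\Big\{\Delta(v)+\frac{\|U-U(v)\|^2}{s}\Big\},\qquad \Psi=\Psi_{U_0}.
\]
\end{definition}

The function $\Psi_U(s)$ is nonincreasing, $s\Psi_U(s)$ is nondecreasing, and
\begin{equation}\label{shift}
\Psi_{U'}(s)\le2\Psi_U(s)+2\|U-U'\|^2/s .
\end{equation}
By Lemma~\ref{le:gap}, $\Psi_U(s)\to0$ as $s\to\infty$ for every game considered here. If a multiplier exists, then $\Psi_U(s)=O(1/s)$.

\subsection{Convergence of DPDP\_GNE}

Put $\D(U,U')=\langle RU-RU',U-U'\rangle$. Primes mark the quantities associated with $U'$. The first lemma sharpens the averagedness result of \cite{Li} and adds an inequality that needs no fixed point.

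\begin{lemma}\label{le:diss}
Let Assumptions \ref{as:1}--\ref{as:4} hold. There is $\alpha\in(0,1]$, depending on the same data as $c$, such that for all $U,U'$ and $v\ge0$, with $z=(U-\bar U)-(U'-\bar U')$,
\begin{align}
2\D(U,U')&\ge(1+\alpha)\|RU-RU'\|^2+\alpha\big(|x-x'|^2+\|z\|^2\big)+2(\nu-\nu')^\top(\bar U-\bar U'),\label{two}\\
2\langle RU,U-U(v)\rangle&\ge r(U)^2+\frac\alpha2|x-x^*|^2-C\Delta(v).\label{one}
\end{align}
\end{lemma}
\begin{proof} See Appendix~\ref{ap:diss}. \end{proof}

All terms on the right of \eqref{two} are nonnegative. Hence $R$ is monotone and $2$-Lipschitz, and
\begin{equation}\label{nonexp}
\|T_\lambda U-T_\lambda U'\|^2\le\|U-U'\|^2-\alpha\lambda\D(U,U').
\end{equation}
In particular $r(T_\lambda U)\le r(U)$. Applying \eqref{one} at $U'$, using Young's inequality and minimizing over $v$ gives
\begin{equation}\label{dec}
|x(U')-x^*|^2\le C\Big(\Psi_U(s)+s\,r(U')^2+\frac{\|U'-U\|^2}{s}\Big)\qquad(s>0).
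\end{equation}

\begin{remark}\label{re:fix}
The set $\fix T$ is nonempty exactly when a multiplier exists. If $\Delta(v)=0$, then \eqref{one} at $U(v)$ gives $r(U(v))=0$. Conversely, let $r(U)=0$. Then \eqref{dec} with $U'=U$ and $s\to\infty$ gives $x(U)=x^*$, and $\underline u$ satisfies \eqref{kkt} by \eqref{rows} and \eqref{meaning}.
\end{remark}

The gain over general averaged operators comes from the indefinite form
\[
[U,U']=u^\top\Sigma^{-1}u'-x^\top\Gamma^{-1}x'-w^\top W^{-1}w',\qquad |[U,U']|\le\|U\|\,\|U'\| .
\]
Set $\mathcal I(U,U')=[RU+RU',U-U']$. The next lemma says that $R$ has small circulation around triangles for this form, and that the negative part of the form is small on residuals.

\begin{lemma}\label{le:circ}
Let Assumptions \ref{as:1}--\ref{as:4} hold. For all states $Z_0,Z_1,Z_2,U$, with $Z_3=Z_0$, and all $\lambda\in(0,1]$,
\begin{align}
\Big|\sum_{j=0}^2\mathcal I(Z_j,Z_{j+1})\Big|&\le C\sum_{j=0}^2\D(Z_j,Z_{j+1}),\label{circ}\\
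r(U)^2-[RU,RU]&\le C\lambda^{-2}\D(U,T_\lambda U).\label{neg}
\end{align}
\end{lemma}
\begin{proof} See Appendix~\ref{ap:circ}. \end{proof}

\begin{lemma}\label{le:orbit}
Let Assumptions \ref{as:1}--\ref{as:4} hold. For all states $U,Z$, all $\lambda\in(0,1]$, all integers $n\ge1$ and all $h>0$,
\begin{align}
r(T_\lambda^nU)&\le r(Z)+C\frac{\|U-Z\|}{h}+C\sqrt{\frac{h}{\lambda n}}\;r(U),\label{sharp}\\
r(T_\lambda^nU)&\le C\Big(r(Z)+\frac{\|U-Z\|}{\lambda n}\Big).\label{smooth}
\end{align}
\end{lemma}
\begin{proof} See Appendix~\ref{ap:orbit}. \end{proof}

The coefficient of $r(Z)$ in \eqref{sharp} is exactly one. This will allow us to apply \eqref{sharp} on arbitrarily many time scales.

\begin{theorem}\label{th:syn}
Let Assumptions \ref{as:1}--\ref{as:4} hold. For every state $U$, every $\lambda\in(0,1]$ and every $k\ge1$, with $s=\lambda k$,
\[
s\,r(T_\lambda^kU)^2+|x(T^k_\lambda U)-x^*|^2+\frac{\|T_\lambda^kU-U\|^2}{s}\le C\,\Psi_U(s).
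\]
In particular, the decisions of DPDP\_GNE converge to $x^*$ whether or not a multiplier exists.
\end{theorem}
\begin{proof}
The map $\mathrm{Id}+sR$ is strongly monotone and Lipschitz, so there is $Z$ with $Z+sRZ=U$. By \eqref{one},
\[
\|U-U(v)\|^2\ge s^2r(Z)^2+2s\langle RZ,Z-U(v)\rangle\ge s^2r(Z)^2-Cs\Delta(v).
\]
Minimizing over $v$ gives
\begin{equation}\label{resolv}
\|U-Z\|^2=s^2r(Z)^2\le Cs\Psi_U(s).
\end{equation}
Now \eqref{smooth} gives $r(T^k_\lambda U)\le Cr(Z)$. Nonexpansiveness gives $\|T_\lambda^kU-U\|\le2\|U-Z\|+s\,r(Z)=3s\,r(Z)$. The bound on the decisions follows from \eqref{dec}.
\end{proof}

\subsection{Convergence of ASY\_DPDP\_GNE}

We compare the random trajectory with moving synchronous orbits rather than with a fixed point. Write $\E_k=\E(\cdot\mid\F_k)$ and $d_k=\|U_{k+1}-U_k\|$, and define
\[
D_k=\varepsilon\sum_{l=1}^{\varepsilon}d_{k-l}^2,\qquad
H_k=(1+\alpha)\sqrt p\sum_{l=1}^\varepsilon(\varepsilon-l+1)d_{k-l}^2,\qquad
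\hat r_k=\big(r(U_k)^2+D_k\big)^{1/2}.
\]
Then $H_0=0$ and $H_k\le2D_k\le 2\hat r_k^2$. Each $U_k$ is a bounded random variable, because $R$ is Lipschitz.

\begin{lemma}\label{le:track}
Let Assumptions \ref{as:1}--\ref{as:5} hold. Let $V_k$ be a bounded $\F_k$-measurable state, let $V_{k+1}=T_\lambda V_k$, and put $Y_j=\|U_j-V_j\|^2+H_j$. Then
\begin{equation}\label{drift}
\E_kY_{k+1}\le Y_k-c\lambda\big(\hat r_k^2+|x_k-x(V_k)|^2\big)+C\lambda\,r(V_k)^2 .
\end{equation}
\end{lemma}
\begin{proof} See Appendix~\ref{ap:track}. \end{proof}

Let $t\le k$ be bounded stopping times, let $Z$ be bounded and $\F_t$-measurable, and put $V_j=T_\lambda^{j-t}Z$ for $j\geq t$. Multiply \eqref{drift} at time $j$ by the $\F_j$-measurable indicator of $\{t\le j<k\}$ and sum. This gives
\begin{equation}\label{track}
\E_t\Big[Y_k+c\lambda\sum_{j=t}^{k-1}\big(\hat r_j^2+|x_j-x(V_j)|^2\big)\Big]\le\|U_t-Z\|^2+H_t+C\lambda\,\E_t\sum_{j=t}^{k-1}r(V_j)^2 .
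\end{equation}

The residual of \eqref{asy} need not decrease, so a bound on its sum does not by itself give the right order for the last iterate. The next lemma closes this gap. It shows that \eqref{smooth} survives random activation and delays.

\begin{lemma}\label{le:last}
Let Assumptions \ref{as:1}--\ref{as:5} hold. Fix an integer $t\ge0$ and a bounded $\F_t$-measurable state $Z$. Put $a=\|r(Z)\|_{L^2}$ and $y=\big(\E\|U_t-Z\|^2+\E H_t\big)^{1/2}$.

(i) For every integer $n\ge1/\lambda$ there is a deterministic $t_1\in[t+n,t+2n)$ with $\|\hat r_{t_1}\|_{L^2}\le C\big(a+y/(\lambda n)\big)$.

(ii) For every $k>t$,
\begin{equation}\label{key}
\|r(U_k)\|_{L^2}\le C\Big(a+\frac{y}{\lambda(k-t)}\Big).
\end{equation}
\end{lemma}
\begin{proof} See Appendix~\ref{ap:last}. \end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:1}--\ref{as:5} hold. No multiplier is assumed to exist. For every $k\ge1/\lambda$, the iterates of \eqref{asy} satisfy
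\begin{equation}\label{main}
\E\,r(U_k)^2\le C\,\frac{\Psi(\lambda k)}{\lambda k},\qquad \E|x_k-x^*|^2\le C\,\Psi(\lambda k).
\end{equation}
Moreover, $|x_k-x^*|^2=O(\Psi(k))$ almost surely. In particular, $x_k$ converges to the variational GNE almost surely and in mean square.
\end{theorem}
\begin{proof}
Let $s=\lambda k\ge1$, and let $Z$ be the point in \eqref{resolv} for $U=U_0$. Inequality \eqref{key} with $t=0$ gives $\|r(U_k)\|_{L^2}\le Cr(Z)$, which is the first bound.

By \eqref{track}, $\E\|U_k-T_\lambda^kZ\|^2\le(s^2+Cs)r(Z)^2$. Also $\|T_\lambda^kZ-U_0\|\le2s\,r(Z)$. Thus $\E\|U_k-U_0\|^2\le Cs\Psi(s)$, and \eqref{dec} gives the second bound. The almost sure statement is proved in Appendix~\ref{ap:as}.
\end{proof}

\begin{theorem}\label{th:mult}
Let Assumptions \ref{as:1}--\ref{as:5} hold and suppose that a multiplier exists. Let $d_*$ be the distance from $U_0$ to $\fix T$. Then $U_k$ converges almost surely to a random point of $\fix T$, and for all $k\ge1$,
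\begin{equation}\label{mult}
\E\,r(U_k)^2\le\frac{Cd_*^2}{(\lambda k)^2},\qquad\E|x_k-x^*|^2\le\frac{Cd_*^2}{\lambda k}.
\end{equation}
Furthermore, $\E\,r(U_k)^2=o(1/k^2)$, $\E|x_k-x^*|^2=o(1/k)$, and $|x_k-x^*|^2=o(1/k)$ almost surely.
\end{theorem}
\begin{proof} See Appendix~\ref{ap:mult}. \end{proof}

\begin{theorem}\label{th:conv}
Let Assumptions \ref{as:1}--\ref{as:5} hold and let $0<\beta<1$. Then
\[
\E\,r(U_k)^2=O(k^{-1-\beta})\ \text{ as }k\to\infty\qquad\Longleftrightarrow\qquad\Psi(s)=O(s^{-\beta})\ \text{ as }s\to\infty .
\]
\end{theorem}
\begin{proof} See Appendix~\ref{ap:conv}. \end{proof}

By \eqref{shift} and equivalence of norms, the condition on the right depends only on the game. No admissible choice of step-sizes, activations, delays or initial state can change whether the left side holds.

\subsection{Discussions}

\emph{1) Effect of delays and activations:} Suppose that a multiplier exists and that $\lambda$ takes its largest admissible value. By \eqref{mult}, the root mean square residual is at most $e$ whenever $k\ge C(1/p+2\varepsilon/\sqrt p)\,d_*/e$. Delays up to order $p^{-1/2}$ therefore cost only a constant factor. This quantifies the qualitative discussion of $\varepsilon$ and $p$ in \cite{Li}.

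\emph{2) Scope:} The accelerated method of \cite{NT} applies to every solvable cocoercive equation, has a better dependence on the delay in some regimes, and also has an almost sure $o(1/k^2)$ squared residual. We claim none of these properties. Our results show that the plain iteration already attains this order in mean on strongly monotone games, and they remain valid when $RU=0$ has no solution. Theorem~\ref{th:conv} concerns the residual only; we prove no game-by-game converse for the decision error.

\emph{3) Origins of the tools:} The weighted delay term $H_k$ is that of ARock \cite{ARock}. Comparison of a random iteration with a restarted deterministic one is used, without delays, in \cite{CCP}. Inequality \eqref{circ} is modeled on angle-boundedness \cite{BB}, here for an indefinite form, and \eqref{smooth} parallels the regularizing effect of proximal iterations for convex functions \cite{BL}. The higher moment estimate in Appendix~\ref{ap:as} adapts Gehring's argument \cite{Geh}. The function $\Psi$ and the form of Theorem~\ref{th:conv} follow the distance functions and converse results of regularization theory \cite{FHM}.

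\section{Performance Evaluation}\label{sec:ex}

We evaluate the bounds analytically on two families of games with compact local sets.

\emph{1) Games without a multiplier:} Fix $\gamma>1$. Let
\[
\Omega_i=\{(\xi,\xi')\in\R^2:|\xi|^\gamma\le\xi'\le1\},\qquad f_i=\tfrac12|x_i-(1,0)|^2,\qquad A_i=(0\ \ 1),\qquad b_i=0 .
\]
Then $\mathcal X=\{0\}$, $x^*=0$ and
\[
\Delta(v)=m\max_{0\le\xi\le1}\big\{\xi-v\xi^\gamma-\tfrac12(\xi^2+\xi^{2\gamma})\big\}.
\]
This is positive for every $v$. Hence $\fix T=\emptyset$, and the convergence theorems of \cite{Li} do not apply.

The function $\Delta$ is nonincreasing and is at most $mv^{-1/(\gamma-1)}$. Taking $\xi=(2v)^{-1/(\gamma-1)}$ gives a lower bound of the same order for large $v$. Balancing against $v^2/s$ shows that $\Psi(s)$ has exact order $s^{-\beta}$, where $\beta=1/(2\gamma-1)$. By Theorem~\ref{th:main}, $x_k\to0$ almost surely and $\E\,r(U_k)^2=O(k^{-1-\beta})$. By Theorem~\ref{th:conv}, no larger residual exponent is valid. As $\gamma$ varies, $\beta$ covers $(0,1)$.

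\emph{2) Sharpness of \eqref{mult}:} Fix a graph and step-sizes admissible for $\mu=L_F=\bar a_i=1$. Given $s=\lambda k\ge1$, put $a=\sqrt{\theta/s}$, where $\theta$ is a small constant. Let
\[
\Omega_i=[-1,1],\qquad f_i=\tfrac12(x_i-2a)^2,\qquad A_i=a,\qquad b_i=0 .
\]
Then $x^*=0$, with multiplier $2$. Start from $x_i=a$, $u_i=1$, $w=0$. Then $d_*\le C$, and \eqref{T} gives $r(U_0)\le Ca^2$.

With $Z=U_0$, \eqref{key} and \eqref{track} give $\|r(U_k)\|_{L^2}\le Ca^2$ and $\|U_k-U_0\|_{L^2}\le Csa^2=C\theta$. By Markov's inequality, both bounds hold pointwise, with doubled constants, on an event of probability at least $1/2$. On this event and for small $\theta$, the quantities \eqref{T} evaluated at $U_k$ satisfy $\bar u_i\le3/2$ and $|\bar x_i|<1$. The first row of \eqref{rows} then gives $x_i\ge a(2-\bar u_i)-Ca^2$, so that $x_i,\bar x_i\ge a/4$. By \eqref{meaning}, $Cr(U_k)\ge g(\bar x)\ge a^2/4$. Therefore
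\[
\E\,r(U_k)^2\ge\frac{c\,d_*^2}{(\lambda k)^2},\qquad \E|x_k-x^*|^2\ge\frac{c\,d_*^2}{\lambda k}.
\]
For each horizon $k\ge1/\lambda$, one game thus attains both bounds in \eqref{mult} up to constants.

\section{Conclusion}\label{sec:end}

For strongly monotone Lipschitz games with feasible affine coupling, the asynchronous algorithm of \cite{Li} finds the variational GNE under bounded delays and independent activations, without any constraint qualification. Its last-iterate rates are governed by how well a multiplier can be approximated, and its mean squared residual is $o(1/k^2)$ when one exists. We leave open whether the residual rates also hold almost surely, and whether the converse theorem extends to nonlinear coupled constraints.

\appendices

\section{Proof of Lemma \ref{le:gap}}\label{ap:gap}

We have $\Delta(v)\ge\ell_v(x^*)\ge0$. Since $\ell_v$ is affine, testing the maximum at $x^*+\theta(x-x^*)$ gives $\Delta(v)\ge\theta\ell_v(x)-\theta^2\mu|x-x^*|^2/2$. This is \eqref{scale}. Letting $\theta\to0$ shows that $\Delta(v)=0$ if and only if $\ell_v\le0$ on $\Omega$. The latter means that $\ell_v(x^*)=0$ and that $x^*$ maximizes $\ell_v$ on $\Omega$, which is \eqref{kkt}.

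Let $\varphi(x)=F(x^*)^\top(x-x^*)+\frac\mu2|x-x^*|^2$. Let $y_s$ minimize $\varphi+\frac s2|g_+|^2$ on $\Omega$, and put $v_s=s\,g(y_s)_+$. By the optimality condition, $y_s$ also minimizes $\varphi+v_s^\top g$ on $\Omega$. Hence
\[
\Delta(v_s)=-\varphi(y_s)-s|g(y_s)_+|^2\le-\varphi(y_s).
\]
Comparison with $x^*$ gives $\varphi(y_s)+\frac s2|g(y_s)_+|^2\le0$. So $(y_s)$ is bounded, and its cluster points as $s\to\infty$ lie in $\mathcal X$, where $\varphi\ge0$. Thus $\Delta(v_s)\to0$. \qed

\section{Proof of Lemma \ref{le:res}}\label{ap:res}

The last line of \eqref{T} gives $RU=B(U-\bar U)$. The matrix $B$ is block triangular with identity diagonal, so $B$ and $B^{-1}$ have norms at most $C$. The three projections in \eqref{T} give
\begin{align*}
\Gamma^{-1}(x-\bar x)&=F(x)+A^\top\bar u+\nu_x,&&\nu_x\in N_\Omega(\bar x),\\
\Sigma^{-1}(u-\bar u)&=b-Ax+\Pi^\top\bar w+\nu_u,&&\nu_u\in N_{\R_+^{mq}}(\bar u),\\
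W^{-1}(w-\bar w)&=-\Pi u+\nu_w,&&\nu_w\in\ker P .
\end{align*}
Adding $A(x-\bar x)$ to the second line and $\Pi(u-\bar u)$ to the third yields \eqref{rows}. Its third row and connectivity of the graph give, respectively,
\begin{equation}\label{edge}
P(RU)_w=-WP\Pi\bar u,\qquad |\bar u-\one\otimes\underline u|\le C|P\Pi\bar u| .
\end{equation}
Summing the blocks of the second row of \eqref{rows} eliminates $\Pi^\top\bar w$ and gives $|g(\bar x)-\sum_i\nu_{u,i}|\le Cr(U)$. Here $\nu_{u,i}\le0$. A coordinate of $\nu_{u,i}$ can be nonzero only where $\bar u_i$, and hence $\underline u$, vanishes. So $\underline u^\top\nu_{u,i}=0$, and \eqref{meaning} follows. \qed

\section{Proof of Lemma \ref{le:diss}}\label{ap:diss}

Note that $\Pi^\top W\Pi=\diag\{\sum_{j\in\mathcal N_i}\kappa_{(i,j)}I\}$. For any $z$, Assumption~\ref{as:4} gives
\begin{align*}
2\langle Bz,z\rangle-\|Bz\|^2&=\|z\|^2-\|Bz-z\|^2\\
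&=z_x^\top(\Gamma^{-1}-A^\top\Sigma A)z_x+z_u^\top(\Sigma^{-1}-\Pi^\top W\Pi)z_u+z_w^\top W^{-1}z_w\\
&\ge\frac{L_F^2}{2\mu}|z_x|^2+c\|z\|^2 .
\end{align*}
Also $(F(x)-F(x'))^\top(x-x'-z_x)\ge\mu|x-x'|^2-L_F|x-x'||z_x|$. The quadratic form $2\mu\xi^2-2L_F\xi\xi'+(L_F^2/(2\mu)+c)\xi'^2$ is positive definite, and $\|Bz\|\le C\|z\|$. Hence there is $\alpha\in(0,1]$ such that, for all $x,x',z$,
\begin{equation}\label{alg}
2\langle Bz,z\rangle+2(F(x)-F(x'))^\top(x-x'-z_x)\ge(1+\alpha)\|Bz\|^2+\alpha\big(|x-x'|^2+\|z\|^2\big).
\end{equation}

For \eqref{two}, we have $RU-RU'=Bz$ and $U-U'=z+\bar U-\bar U'$. Since $T_M$ is skew-symmetric, \eqref{rows} gives
\[
\D(U,U')=\langle Bz,z\rangle+(F(x)-F(x'))^\top(\bar x-\bar x')+(\nu-\nu')^\top(\bar U-\bar U').
\]
Now apply \eqref{alg}, noting that $\bar x-\bar x'=x-x'-z_x$.

For \eqref{one}, use $U(v)\in\mathcal K$ and skew-symmetry to obtain
\[
\langle RU,\bar U-U(v)\rangle\ge\big(\col\{F(x),b,0\}+T_MU(v)\big)^\top(\bar U-U(v)).
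\]
The $x$-part of the right side is $F(x)^\top(\bar x-x^*)+v^\top(g(\bar x)-g(x^*))$. By \eqref{wstar}, the $u$-part is $-\frac1m\sum_ig(x^*)^\top(\bar u_i-v)\ge v^\top g(x^*)$. The $w$-part vanishes because $P\Pi(\one\otimes v)=0$. Therefore
\[
\langle RU,\bar U-U(v)\rangle\ge(F(x)-F(x^*))^\top(\bar x-x^*)-\ell_v(\bar x).
\]
Add $\langle RU,U-\bar U\rangle$ and apply \eqref{alg} with $z=U-\bar U$ and $x'=x^*$. By \eqref{scale},
\[
2\ell_v(\bar x)\le2\Delta(v)/\theta+2\theta\mu\big(|x-x^*|^2+|z_x|^2\big).
\]
A small enough constant $\theta$ gives \eqref{one}. \qed

\section{Proof of Lemma \ref{le:circ}}\label{ap:circ}

\emph{Proof of \eqref{circ}.} For cyclically indexed triples $(\xi_j)$ and $(y_j)$, let
\[
\mathcal C(\xi,y)=\sum_{j=0}^2(\xi_j+\xi_{j+1})^\top(y_j-y_{j+1})=(\xi_2-\xi_1)^\top(y_1-y_0)-(\xi_1-\xi_0)^\top(y_2-y_1).
\]
Let $J=\diag\{-I,I,-I\}$ and $d^2=\sum_j\D(Z_j,Z_{j+1})$. The sum to be bounded is $\mathcal C(\xi,Z)$ with $\xi_j=JT_SRZ_j$. By \eqref{two}, the differences of the $\xi_j$, and those of the $Z_j-\bar Z_j$, have norm at most $Cd$. The second formula for $\mathcal C$ then gives $|\mathcal C(\xi,Z)-\mathcal C(\xi,\bar Z)|\le Cd^2$.

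Insert \eqref{rows} into $\mathcal C(\xi,\bar Z)$. The constant $b$ contributes zero. So does $JT_M\bar Z_j$, because $JT_M$ is symmetric. The term with $F$ contributes at most $Cd^2$ in absolute value, because the differences of the $x(Z_j)$ and of the $x(\bar Z_j)$ are at most $Cd$.

It remains to treat the normal vectors. Consider one of the three factors of $\mathcal K$, with points $y_j$ and normal vectors $\nu_j$. Both $\nu_j^\top(y_j-y_{j+1})$ and $\nu_{j+1}^\top(y_{j+1}-y_j)$ are nonnegative, so
\[
|(\nu_j+\nu_{j+1})^\top(y_j-y_{j+1})|\le(\nu_j-\nu_{j+1})^\top(y_j-y_{j+1}).
\]
Summed over $j$ and over the three factors, the right side is at most $d^2$ by \eqref{two}. This proves \eqref{circ}.

\emph{Proof of \eqref{neg}.} Let $U'=T_\lambda U$ and $d^2=\D(U,U')$, and write $O(d)$ for a vector of norm at most $Cd$. We must show that $\lambda(RU)_x$ and $\lambda(RU)_w$ are $O(d)$. By \eqref{two}, the vectors $RU-RU'$, $z$, $x-x'$ and $\bar x-\bar x'$ are $O(d)$. Since $U-U'=\lambda RU$ and $\bar w,\bar w'\in\ran P$,
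\[
\lambda(RU)_x=x-x'=O(d),\qquad \lambda(I-P)(RU)_w=(I-P)z_w=O(d).
\]
Put $\xi=P\Pi\bar u'$. By \eqref{edge} at $U'$, $P(RU)_w=-W\xi+O(d)$. So it suffices to prove $\lambda\xi=O(d)$.

We have $\bar w-\bar w'=P(\lambda(RU)_w-z_w)=-\lambda W\xi+O(d)$. Subtracting the second rows of \eqref{rows} at $U$ and $U'$ therefore gives
\[
\nu_u-\nu_u'=\lambda\Pi^\top W\xi+O(d).
\]
Test this with $y=\bar u'-\one\otimes\underline u'$. Since $0\le y\le\bar u'$, we have $\nu_u'^\top y=0$ and $\nu_u^\top y\le0$. Moreover $P\Pi y=\xi$, and $|y|\le C|\xi|$ by \eqref{edge}. As $W\xi\in\ran P$, we obtain $\lambda\xi^\top W\xi\le Cd|\xi|$. Hence $\lambda\xi=O(d)$. \qed

\section{Proof of Lemma \ref{le:orbit}}\label{ap:orbit}

Let $V_j=T_\lambda^jU$, $G_j=RV_j$, $r_j=\|G_j\|$ and $\bar r^2=\frac1n\sum_{j<n}r_j^2$. The $r_j$ are nonincreasing. For each integer $l\ge1$, \eqref{nonexp} gives
\begin{equation}\label{lag}
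\sum_{j\ge0}\D(V_j,V_{j+l})\le\frac{\|V_0-V_l\|^2}{\alpha\lambda}\le C\lambda l^2r_0^2,\qquad
|\mathcal I(V_j,V_{j+l})|\le2r_j\|V_0-V_l\|\le2\lambda lr_0^2 .
\end{equation}
Define
\[
Q(l)=\frac1{2\lambda ln}\sum_{j=0}^{n-1}\mathcal I(V_j,V_{j+l}).
\]
Shifting the range of this sum by $l$ changes at most $2l$ terms, so it changes the sum by at most $4\lambda l^2r_0^2$. Apply \eqref{circ} to $V_j,V_{j+l},V_{j+2l}$, sum over $j<n$ and use \eqref{lag}. Since $\mathcal I$ is antisymmetric,
\[
\Big|2\sum_{j<n}\mathcal I(V_j,V_{j+l})-\sum_{j<n}\mathcal I(V_j,V_{j+2l})\Big|\le C\lambda l^2r_0^2 .
\]
Thus $|Q(l)-Q(2l)|\le Clr_0^2/n$. If $l$ is a power of two, summing over the smaller powers of two and using \eqref{lag} gives
\begin{equation}\label{Qup}
Q(1)\le Q(l)+\frac{Clr_0^2}{n}\le\bar r\,\frac{\|V_0-V_l\|}{\lambda l}+\frac{Clr_0^2}n .
\end{equation}

On the other hand,
\[
\frac2\lambda\mathcal I(V_j,V_{j+1})=3[G_j,G_j]+[G_{j+1},G_{j+1}]-[G_j-G_{j+1},G_j-G_{j+1}].
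\]
By \eqref{neg} and \eqref{two}, this is at least
\[
3r_j^2+r_{j+1}^2-C\lambda^{-2}\big(\D(V_j,V_{j+1})+\D(V_{j+1},V_{j+2})\big).
\]
Summing and using \eqref{lag} with lag one gives $Q(1)\ge\bar r^2-Cr_0^2/(\lambda n)$. Together with \eqref{Qup}, this yields
\[
r_n\le\bar r\le\frac{\|V_0-V_l\|}{\lambda l}+C\sqrt{\frac{\lambda l+1}{\lambda n}}\;r_0 .
\]
Nonexpansiveness gives $\|V_0-V_l\|\le\lambda l\,r(Z)+2\|U-Z\|$. For $h\ge1$, choose the power of two $l$ with $h\le\lambda l<2h$ to obtain \eqref{sharp}. For $h<1$, \eqref{sharp} follows from $r_n\le r_0\le r(Z)+2\|U-Z\|$.

For \eqref{smooth}, put $\pi_n=r(Z)+\|U-Z\|/(\lambda n)$. Then $r_1\le2\pi_1$. For $n\ge2$ let $j=\lfloor n/2\rfloor$, so that $\pi_j\le3\pi_n$. Apply \eqref{sharp} for $n-j$ steps from $V_j$, with reference point $T_\lambda^jZ$ and $h=\theta\lambda n$. For a small constant $\theta$ this gives $r_n\le C_1\pi_n+r_j/6$, with a constant $C_1\ge1$. By induction, $r_n\le2C_1\pi_n$. \qed

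\section{Proof of Lemma \ref{le:track}}\label{ap:track}

Let $G=R\hat U_k$, $G'=RV_k$ and $X=\sum_{l=1}^\varepsilon d_{k-l}^2$. The vector $U_k-\hat U_k$ is a sum of coordinate projections of the last $\varepsilon$ increments, and $T_S$ is diagonal. Hence
\begin{equation}\label{delay}
\|U_k-\hat U_k\|\le\sum_{l=1}^\varepsilon d_{k-l}\le\sqrt{D_k}.
\end{equation}
The players' blocks are orthogonal, so
\begin{equation}\label{mom}
\E_k(U_{k+1}-U_k)=-\lambda G,\qquad\E_kd_k^2\le\lambda^2\|G\|^2/p .
\end{equation}
It follows that
\[
\E_k\|U_{k+1}-V_{k+1}\|^2\le\|U_k-V_k\|^2-2\lambda\langle U_k-V_k,G-G'\rangle+\lambda^2\Big(\frac{\|G\|^2}p+2\|G\|\|G'\|+\|G'\|^2\Big).
\]
By \eqref{two} for the pair $(\hat U_k,V_k)$, \eqref{delay} and Young's inequality,
\[
-2\lambda\langle U_k-V_k,G-G'\rangle\le-\Big(\lambda(1+\alpha)-\frac{\varepsilon\lambda^2}{\sqrt p}\Big)\|G-G'\|^2-\alpha\lambda|x(\hat U_k)-x(V_k)|^2+\sqrt p\,X .
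\]
Finally, $H_{k+1}-H_k=(1+\alpha)\sqrt p\,(\varepsilon d_k^2-X)$.

Combine these relations, using \eqref{mom} again, and expand $\|G-G'\|^2$. The coefficient of $\|G\|^2$ is
\[
-\lambda(1+\alpha)+\lambda^2\Big(\frac1p+\frac{2\varepsilon}{\sqrt p}\Big)+\frac{\alpha\varepsilon\lambda^2}{\sqrt p}\le-\frac{\alpha\lambda}2,
\]
by Assumption~\ref{as:5}(iii), which implies $2\varepsilon\lambda\le\sqrt p$. The terms containing $X$ add up to $-\alpha\sqrt p\,X\le-2\alpha\lambda D_k$. The terms containing $G'$ are at most
\[
C\lambda\big(\|G\|\|G'\|+\|G'\|^2\big)\le\frac{\alpha\lambda}4\|G\|^2+C\lambda\|G'\|^2 .
\]
Hence
\[
\E_kY_{k+1}\le Y_k-c\lambda\big(\|G\|^2+D_k+|x(\hat U_k)-x(V_k)|^2\big)+C\lambda\|G'\|^2 .
\]
By \eqref{delay}, $r(U_k)\le\|G\|+2\sqrt{D_k}$ and $|x_k-x(\hat U_k)|\le C\sqrt{D_k}$. This gives \eqref{drift}. \qed

\section{Proof of Lemma \ref{le:last}}\label{ap:last}

Let $V_j=T_\lambda^{j-t}Z$ and $Y_j=\|U_j-V_j\|^2+H_j$. Since $r(V_j)\le r(Z)$, \eqref{track} gives
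\begin{equation}\label{EY}
\E Y_j\le y^2+C\lambda(j-t)a^2\qquad(j\ge t).
\end{equation}

\emph{Proof of (i).} For every $l\ge0$,
\[
r(T_\lambda^lU_j)\le Cr(V_j)+C\min\Big\{r(U_j),\frac{\|U_j-V_j\|}{\lambda(l+1)}\Big\}.
\]
This combines $r(T_\lambda^lU_j)\le r(U_j)$ with \eqref{smooth} for $l\ge1$, and with the Lipschitz continuity of $R$ for $l=0$. Now use $\int_0^\infty\min\{\xi,\xi'/h\}^2\,dh=2\xi\xi'$ and $H_j\le\sqrt2\,\hat r_j\sqrt{Y_j}$. For every $n'\ge1$ we obtain
\begin{equation}\label{energy}
H_j+\lambda\sum_{l=0}^{n'-1}r(T_\lambda^lU_j)^2\le C\Big(\lambda n'\,r(V_j)^2+\hat r_j\sqrt{Y_j}\Big).
\end{equation}

Put $s=\lambda n\geq1$, $\bar Y=y^2+sa^2$ and $S_j=\lambda\sum_{i=j}^{t+2n-1}\E\hat r_i^2$. Apply \eqref{track} from time $j$ with starting point $U_j$. Then use \eqref{energy}, the Cauchy--Schwarz inequality and \eqref{EY}. For $t\le j<t+n$ this gives
\[
S_j\le C_1\Big(sa^2+\sqrt{\bar Y\,(S_j-S_{j+1})/\lambda}\Big).
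\]
Suppose that $S_{t+n}>2C_1sa^2$. Since $S_j$ is nonincreasing, $\lambda S_j^2\le4C_1^2\bar Y(S_j-S_{j+1})$ for all these $j$. Hence
\[
\frac1{S_{j+1}}-\frac1{S_j}\ge\frac\lambda{4C_1^2\bar Y},
\]
and summation gives $S_{t+n}\le4C_1^2\bar Y/s$. In either case, $S_{t+n}/s\le C(a^2+y^2/s^2)$. The left side is the average of $\E\hat r_i^2$ over $t+n\le i<t+2n$, which proves (i).

\emph{Proof of (ii).} Fix $k$ and put $s_t=\lambda(k-t)$. For $0\le t\le k$ define
\[
\Lambda_t=\inf_Z\big\{a+(1+s_t)^{-3/4}y\big\},
\]
where $Z$ ranges over bounded $\F_t$-measurable states and $a,y$ are associated with $(t,Z)$ as in the statement.

\emph{Step 1: short horizons.} If $s_t\le16$, then \eqref{EY} gives
\begin{equation}\label{short}
\|r(U_k)\|_{L^2}\le a+2(\E Y_k)^{1/2}\le C(a+y).
\end{equation}
In particular $\|r(U_k)\|_{L^2}\le C\Lambda_t$.

\emph{Step 2: shortening the horizon.} Let $s=s_t>16$. Put $n=\lfloor(k-t)/8\rfloor$ and $t'=t+3n$. Then $s/16\le\lambda n\le s/8$, so $5s/8\le s_{t'}\le13s/16$. We claim that
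\begin{equation}\label{rec}
\Lambda_{t'}\le(1+Cs^{-1/12})\Lambda_t .
\end{equation}
Take any admissible $Z$ and let $M=a+(1+s)^{-3/4}y$. Part (i) and \eqref{EY} provide $t_1\in[t+n,t+2n)$ with
\[
\|\hat r_{t_1}\|_{L^2}\le CM,\qquad \|U_{t_1}-V_{t_1}\|_{L^2}\le Cs^{3/4}M .
\]
Let $Z'=T_\lambda^{t'-t_1}U_{t_1}$, and let $a',y'$ be associated with $(t',Z')$. By \eqref{track} from time $t_1$ with starting point $U_{t_1}$, we have $y'\le C\sqrt s\,M$.

Next apply \eqref{sharp} to $U_{t_1}$, with reference point $V_{t_1}$ and $h=s^{5/6}$. Since $\lambda(t'-t_1)\ge s/16$, Minkowski's inequality gives
\[
a'\le a+Cs^{3/4-5/6}M+Cs^{-1/12}M\le(1+Cs^{-1/12})M .
\]
Also $(1+s_{t'})^{-3/4}y'\le Cs^{-1/4}M$. Taking the infimum over $Z$ proves \eqref{rec}.

\emph{Step 3: conclusion.} Iterate \eqref{rec} until the horizon is at most $16$. The horizons at which \eqref{rec} is used exceed $16$ and decrease geometrically, so the product of the factors is at most $C$. By Step 1, $\|r(U_k)\|_{L^2}\le C\Lambda_t$ for every $t\le k$. The choice $Z=U_t$ then gives
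\begin{equation}\label{mono}
\|r(U_k)\|_{L^2}\le C\|\hat r_t\|_{L^2}\qquad(0\le t\le k).
\end{equation}
If $s_t\le16$, \eqref{key} follows from \eqref{short}. Otherwise, apply \eqref{mono} at the time $t_1$ given by (i) for $n=\lfloor(k-t)/8\rfloor$. \qed

\section{Proof of the Almost Sure Bound in Theorem \ref{th:main}}\label{ap:as}

If $\Psi$ vanishes somewhere, then $U_0\in\fix T$ by \eqref{resolv}, and $x_k=x^*$ for all $k$. So assume $\Psi>0$. Multiplying the argument of $\Psi_U$ by a fixed factor changes its value by at most a fixed factor, uniformly in $U$. We use this without comment.

\emph{Step 1: a moment of order greater than two.} We show that there is $\chi>0$ such that, for all $t\ge0$ and $n\ge1$,
\begin{equation}\label{geh}
\E_t\sum_{j=t}^{t+n-1}\hat r_j^{2+\chi}\le Kn\,\hat r_t^{2+\chi}.
\end{equation}
Since $\lambda\le p$, \eqref{delay} gives $d_j\le r(\hat U_j)\le3\hat r_j$. Hence $\hat r_{j+1}\le K\hat r_j$. For bounded stopping times $\vartheta\le\vartheta'$, \eqref{track} with $Z=U_\vartheta$ gives
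\begin{equation}\label{stop}
\E_\vartheta\sum_{j=\vartheta}^{\vartheta'-1}\hat r_j^2\le K\hat r_\vartheta^2\big(1+\E_\vartheta(\vartheta'-\vartheta)\big).
\end{equation}

In the rest of this step, sums run over $t\le j<t+n$. Fix $h>0$ and work on the event $\{\hat r_t\le h\}$. Split the set of these $j$ with $\hat r_j>h$ into successive maximal intervals $[\vartheta,\vartheta')$. Their endpoints are stopping times if we set both equal to $t+n$ when no further interval exists. On the $\F_\vartheta$-measurable event $\{\vartheta<t+n\}$, we have $\vartheta'-\vartheta\ge1$ and $\hat r_\vartheta\le K\hat r_{\vartheta-1}\le Kh$. Summing \eqref{stop} over the intervals gives, for a constant $K_1$,
\[
\E_t\sum_j\hat r_j^2\,1_{\{\hat r_j>h\}}\le K_1h^2\,\E_t\sum_j1_{\{\hat r_j>h\}} .
\]
Multiply by $\chi h^{\chi-1}$ and integrate over $h>\hat r_t$. This yields
\[
\E_t\sum_j\hat r_j^2\big(\hat r_j^\chi-\hat r_t^\chi\big)_+\le\frac{K_1\chi}{2}\,\E_t\sum_j\hat r_j^{2+\chi}.
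\]
All terms are finite. With $\chi=1/K_1$ we get $\E_t\sum_j\hat r_j^{2+\chi}\le2\hat r_t^\chi\,\E_t\sum_j\hat r_j^2$, and \eqref{stop} gives \eqref{geh}.

\emph{Step 2: the decisions stay close to those of a synchronous orbit.} Let $N\ge1/\lambda$ range over powers of two. By Lemma~\ref{le:last}(i) with $t=0$ and $n=N$, and by \eqref{resolv}, there is a deterministic $t_N\in[N,2N)$ with $\E\hat r_{t_N}^2\le K\Psi(N)/N$. For $t_N\le j<7N$ put
\[
V_j^N=T_\lambda^{j-t_N}U_{t_N},\qquad e_j=x_j-x(V^N_j).
\]
Choose $\zeta>0$ so small that $4\zeta+(1+\zeta)/(2+\chi)\le(1-3\zeta)/2$. Consider the inequalities
\[
\hat r_{t_N}^2\le N^{\zeta-1}\Psi(N),\qquad
\sum_{j}|e_j|^2\le N^{1+\zeta}\hat r_{t_N}^2,\qquad
\max_j\hat r_j\le N^{\frac{1+\zeta}{2+\chi}}\,\hat r_{t_N}.
\]
Each fails with probability at most $KN^{-\zeta}$. For the first this is Markov's inequality. For the other two it is the conditional Markov inequality with \eqref{track} and \eqref{geh}. By the Borel--Cantelli lemma, almost surely all three hold for all large $N$.

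Let $3N\le k\le6N$ and $l=\lceil N^{4\zeta}\rceil\le N$. Some $i\in[k,k+l)$ has $|e_i|^2\le l^{-1}\sum_j|e_j|^2$. Consecutive terms of $(e_j)$ differ by at most $K\max_j\hat r_j$. By the choice of $\zeta$,
\begin{equation}\label{close}
|e_k|\le\Big(N^{\frac{1+\zeta}2}l^{-1/2}+KlN^{\frac{1+\zeta}{2+\chi}}\Big)\hat r_{t_N}\le KN^{\frac{1-3\zeta}2}\hat r_{t_N}\le KN^{-\zeta}\sqrt{\Psi(N)} .
\end{equation}

\emph{Step 3: growth of the state.} Apply \eqref{drift} with $V_k=T_\lambda^kU_0$. By Theorem~\ref{th:syn}, $r(V_k)^2\le K\Psi(k)/k$. Since $k\Psi(k)$ is nondecreasing, the sequence
\[
\frac{Y_k}{k\Psi(k)}+K\sum_{j\ge k}\frac1{j^2}\qquad(k\geq1)
\]
is a nonnegative supermartingale, and so it is almost surely bounded. Theorem~\ref{th:syn} also gives $\|V_k-U_0\|^2\le Kk\Psi(k)$. Hence $\|U_k-U_0\|^2=O(k\Psi(k))$ almost surely.

For $3N\le k\le6N$ we have $k-t_N\ge N$. Theorem~\ref{th:syn} and \eqref{shift} now give, almost surely,
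\[
|x(V_k^N)-x^*|^2\le K\Psi_{U_{t_N}}(N)\le K\Big(\Psi(N)+\frac{\|U_{t_N}-U_0\|^2}N\Big)=O(\Psi(N)).
\]
The intervals $[3N,6N]$ cover all large $k$, and $\Psi(N)\le6\Psi(k)$ on them. Together with \eqref{close}, this proves $|x_k-x^*|^2=O(\Psi(k))$ almost surely. \qed

\section{Proof of Theorem \ref{th:mult}}\label{ap:mult}

By Remark~\ref{re:fix}, the closed set $\fix T$ is nonempty, and all its points have first component $x^*$. Let $Z_*$ be a fixed point nearest to $U_0$. The first bound in \eqref{mult} is \eqref{key} with $t=0$ and $Z=Z_*$. By \eqref{track},
\begin{equation}\label{fej}
\E\big(\|U_k-Z_*\|^2+H_k\big)\le d_*^2,\qquad\sum_k\E\hat r_k^2<\infty .
\end{equation}
Inequality \eqref{two} gives $|x_k-x^*|^2\le Cr(U_k)\|U_k-Z_*\|$. Hence
\begin{equation}\label{xr}
\E|x_k-x^*|^2\le Cd_*\|r(U_k)\|_{L^2},
\end{equation}
which proves the second bound.

\emph{Convergence of the state.} This is the usual argument of \cite{ARock,Li}. By \eqref{fej}, $r(U_k)\to0$ and $H_k\to0$ almost surely. For each $Z\in\fix T$, $\|U_k-Z\|^2+H_k$ is a nonnegative supermartingale by \eqref{drift}. Using a countable dense subset of $\fix T$, we find that almost surely $\|U_k-Z\|$ converges for all $Z\in\fix T$. So $(U_k)$ is bounded. Any cluster point is a fixed point, and is therefore the limit. As a special case, every orbit of $T_\lambda$ converges to a fixed point.

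\emph{Little-$o$ in mean.} Fix $j$ and let $Z=\lim_{l}T_\lambda^lU_j$. This is a bounded $\F_j$-measurable fixed point. Apply \eqref{track} from time $j$ with starting point $U_j$, and then \eqref{energy} with $V_j=Z_*$. With \eqref{fej}, this gives
\[
\E\big(\|U_t-T_\lambda^{t-j}U_j\|^2+H_t\big)\le Cd_*\|\hat r_j\|_{L^2}\qquad(t\ge j).
\]
By bounded convergence, $\E\|T_\lambda^{t-j}U_j-Z\|^2\to0$ as $t\to\infty$. Now use \eqref{key} with this $Z$, for which $a=0$, and with $t=\lfloor k/2\rfloor$. We obtain
\[
\limsup_{k\to\infty}\,(\lambda k)^2\,\E\,r(U_k)^2\le Cd_*\|\hat r_j\|_{L^2}.
\]
The right side tends to zero as $j\to\infty$. So $\E\,r(U_k)^2=o(1/k^2)$, and \eqref{xr} gives $\E|x_k-x^*|^2=o(1/k)$.

\emph{Little-$o$ almost surely.} We use the notation of Appendix~\ref{ap:as}, with $3N\le k\le6N$. Since $\Psi(N)=O(1/N)$, \eqref{close} gives $|e_k|^2=o(1/N)$. Applying \eqref{mult} to the orbit of $T_\lambda$ that starts at $U_{t_N}$ gives
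\[
|x(V_k^N)-x^*|^2\le K\operatorname{dist}(U_{t_N},\fix T)^2/N .
\]
This is $o(1/N)$ almost surely, because the state converges to a fixed point. \qed

\section{Proof of Theorem \ref{th:conv}}\label{ap:conv}

The implication from right to left is contained in Theorem~\ref{th:main}. Assume now that $\E\,r(U_k)^2=O(k^{-1-\beta})$. We construct approximate multipliers from the iterates.

By \eqref{delay} and \eqref{mom},
\[
\|d_k\|_{L^2}\le\frac\lambda{\sqrt p}\Big(\|r(U_k)\|_{L^2}+2\sum_{l=1}^\varepsilon\|d_{k-l}\|_{L^2}\Big).
\]
Assumption~\ref{as:5}(iii) gives $2\varepsilon\lambda/\sqrt p\le1-\lambda/p<1$. Summing over $k<N$ and absorbing the delayed terms yields
\[
\|U_N-U_0\|_{L^2}\le K\sum_{k<N}\|r(U_k)\|_{L^2}\le KN^{(1-\beta)/2}.
\]
Thus $N^{1+\beta}r(U_N)^2+N^{\beta-1}\|U_N\|^2$ has bounded mean. For each power of two $N$ we may therefore choose a deterministic state $Z_N$ with
\[
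r(Z_N)\le KN^{-(1+\beta)/2},\qquad\|Z_N\|\le KN^{(1-\beta)/2}.
\]

By \eqref{two}, $|x(Z_N)-x(Z_{2N})|^2\le KN^{-\beta}$. By \eqref{dec} with $U=U_0$ and $s=N$, we have $x(Z_N)\to x^*$. Summing a geometric series gives $|x(Z_N)-x^*|\le KN^{-\beta/2}$.

Let $\bar x^N$ and $\bar u^N$ be the quantities \eqref{T} evaluated at $Z_N$, and let $v_N=\min_i\bar u_i^N\ge0$. By \eqref{meaning},
\begin{equation}\label{conv1}
|\bar x^N-x^*|\le KN^{-\beta/2},\qquad|v_N|\le KN^{(1-\beta)/2},\qquad
|v_N^\top g(\bar x^N)|\le KN^{-\beta},\qquad v_{2N}^\top g(\bar x^N)\le KN^{-\beta}.
\end{equation}
By the first row of \eqref{rows} and by \eqref{meaning}, the vector $\nabla\ell_{v_N}=-F(x^*)-A^\top(\one\otimes v_N)$ lies within $KN^{-\beta/2}$ of $N_\Omega(\bar x^N)$. Put $\phi_N=F(x^*)^\top(x^*-\bar x^N)$. Using \eqref{conv1}, we obtain
\begin{equation}\label{conv2}
\ell_{v_N}(x)\le\phi_N+KN^{-\beta}+KN^{-\beta/2}|x-x^*|\qquad(x\in\Omega).
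\end{equation}

Apply \eqref{conv2} with index $2N$ at $x=\bar x^N$. Its left side is $\phi_N-v_{2N}^\top g(\bar x^N)$, so \eqref{conv1} gives $\phi_N\le\phi_{2N}+KN^{-\beta}$. Since $\phi_N\to0$, summing over $N,2N,4N,\dots$ yields $\phi_N\le KN^{-\beta}$.

Now subtract $\frac\mu2|x-x^*|^2$ in \eqref{conv2} and maximize over $x\in\Omega$. This gives $\Delta(v_N)\le KN^{-\beta}$. Consequently
\[
\Psi(N)\le\Delta(v_N)+\frac{\|U_0-U(v_N)\|^2}{N}\le KN^{-\beta}.
\]
Since $\Psi$ is nonincreasing, $\Psi(s)=O(s^{-\beta})$. \qed

\end{document}
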